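# The Sample and Query Complexity of Blockwise $p$-Tampering Attacks on Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahloujifar and Mahmoody (TCC 2017) showed how to bias a function of $n$ random blocks when each block can be tampered with independently with probability $p$. They asked what an attacker can do if it must choose each tampered block among $k$ honest samples, and how many oracle calls an attack needs. We answer both questions for Boolean functions, in the worst case over the function and the distribution.

For functions of mean $\mu$, the largest probability of outputting $1$ that a $k$-sampling attack can guarantee is exactly
$$\min\big\{\mu^{1-p},\ (1-p)\mu+p(1-(1-\mu)^k)\big\},$$
and an efficient attack comes arbitrarily close to it. The first term is the known optimum for unrestricted attacks. So, for balanced functions and $p\le 0.22$, three samples give the same guarantee as a free choice of the block.

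We also find the exact optimum for attacks that make $r$ queries to the function per tampered block and choose among $k>r$ samples, when $r=1$ or $p\le (r-1)/(2r)$. For other $p$ we find it within a constant factor. In particular, the one-rejection attack of Mahloujifar and Mahmoody is optimal among sampling attacks with one query per block. Finally, for $1/n\ll p\le 1/2$, every black-box attack with bias $\Omega(p)$ on nearly balanced functions needs $\Omega(pn)$ queries, even over uniform bits. If it makes polynomially many queries and knows a general joint distribution only through an online sampler, it also needs $\Omega(pn^2)$ sampler calls. Both bounds are tight.

## 1 Introduction

A blockwise $p$-tampering attacker watches a random input being produced one block at a time. Each block is handed to it with independent probability $p$, and it may then put any valid block in that position. Its goal is to make a function $f$ of the whole input more likely to equal $1$. Austrin et al. [1] introduced the model for single bits. Mahloujifar and Mahmoody [11] extended it to arbitrary blocks and used it to attack cryptographic primitives, extractors and learners.

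If resources are ignored, the Boolean case is understood. An event of probability $\mu$ can always be raised to probability $\mu^{1-p}$ [9,12], and a long conjunction allows no more. The efficient attack of [12], however, may draw polynomially many candidates for a block and evaluate $f$ for each one. In a poisoning attack, a candidate is a fresh labeled example, and an evaluation of $f$ is a full training run. By comparison, the *one rejection sampling* attack of [11] uses two candidates and one evaluation per tampered block, and has a weaker guarantee.

**Attacks with limited resources.** Two open questions in [11, Sect. 6] concern this trade-off.

1. How powerful is an attack that has to select each tampered block from $k$ honest samples, for small $k$?
2. How many calls to $f$, or to the sampler, are needed for bias $\Omega(p)$?

To our knowledge, the best previous guarantee with a constant number of samples over general blocks is $1-(1-\mu)/(1+p\mu)$, due to Mahloujifar, Diochnos and Mahmoody [10]. We know of no previous lower bound for the second question.

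### 1.1 Our Results

Throughout, $f$ is Boolean and $0<p<1$. The *guarantee* of an attack is its success probability on the worst function and distribution with mean at least $\mu$. A *query* is an evaluation of $f$.

**Theorem 1 (Samples, informally stated).** *For $k\ge2$, the best guarantee of $k$-sampling attacks is*
$$V_k(\mu)=\min\big\{\mu^{1-p},\ (1-p)\mu+p(1-(1-\mu)^k)\big\}.$$
*The upper bound holds for computationally unbounded attacks, and an efficient attack comes within any $\varepsilon>0$ of it.*

See Theorem 4 for the formal statement. With two samples, the optimal bias is exactly $p\cdot\mathrm{Var}[f]$. As $k$ grows, the guarantee becomes *equal* to the unrestricted optimum at a finite value of $k$ that does not depend on $n$. For balanced functions, $k=3$ suffices when $p\le0.22$, and $k=4$ suffices when $p\le 0.64$. For fixed $p$ and $\mu\to0$, the number of samples needed is $(1+o(1))\mu^{-p}/p$.

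Queries behave differently: no fixed number per block reaches $\mu^{1-p}$.

**Theorem 2 (Queries per block, informally stated).** *Consider $k$-sampling attacks with $r<k$ queries per tampered block. For $r=1$, the best guarantee is $1-(1-\mu)e^{-p\mu}$, and the attack of [11] attains it. For $r\ge 2$ and $p\le\frac{r-1}{2r}$, it is*
$$\mu\cdot\exp\Big(p\sum_{j=1}^r\frac{(1-\mu)^j}{j}\Big).$$
*For all $p$ and $r$, it is within an absolute constant factor of $\mu\cdot\min\{r,1/\mu\}^p$.*

See Theorem 5. The infinite sum equals $\ln(1/\mu)$, so each additional query contributes one more term of the series that gives $\mu^{1-p}$.

The table shows the resulting biases for balanced functions, on the $\pm1$ scale of [11]. The first two rows are earlier lower bounds. The other rows are exact optima.

| Attack or class of attacks | Bias | At $p=1/5$ |
|---|---|---|
| One rejection sampling, as analyzed in [11] | $p/(2+2p)$ | 0.083 |
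| Resetting attack of [10] | $p/(2+p)$ | 0.091 |
| One query, $k\ge2$ samples | $1-e^{-p/2}$ | 0.095 |
| Two samples | $p/2$ | 0.100 |
| Two queries, $k\ge3$ samples, $p\le1/4$ | $e^{5p/8}-1$ | 0.133 |
| Three samples | $\min\{3p/4,\,2^p-1\}$ | 0.149 |
| Unrestricted [9,12] | $2^p-1$ | 0.149 |

Our last result applies to all black-box attacks. They may choose arbitrary valid blocks, keep state, and spend their queries whenever they like.

**Theorem 3 (Total cost, informally stated).**

1. *Let $p\le1/2$ and $1\le Q\le pn$. With $Q$ expected queries, the best bias that can be guaranteed for functions with mean in $[1/4,3/4]$ is $\Theta(Q/n)$. The upper bound holds over uniform bits.*
2. *For fixed $p$, small $\mu$ and large $n$, guaranteeing a constant fraction of $\mu^{1-p}$ over large alphabets takes $\Theta(n/\mu)$ queries in the worst case.*
3. *Let $1/n\ll p\le 1/2$. Suppose that the attack makes polynomially many queries and knows a general joint distribution only through its online sampler. Then guaranteeing bias $\Omega(p)$ for functions with mean in $[1/4,3/4]$ takes $\Theta(pn^2)$ sampler calls.*

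See Theorems 6 and 7. The attack of [11] makes $pn$ queries and $O(pn^2)$ sampler calls in expectation, so neither cost can be improved by more than a constant factor. The case $Q=0$ of Theorem 6 also confirms the conjecture of [11] about viruses that do not depend on $f$.

### 1.2 Ideas Behind the Proofs

**Two extremal functions.** Two simple functions limit a $k$-sampling attack. If $f$ depends on one block, the attacker may fail to draw a good candidate. If $f$ is a long conjunction, good candidates are plentiful, but the untampered blocks may make $f$ zero. These give the two terms of $V_k$.

The main work is to show that no adaptive combination of these or other functions is harder to bias. We use $V_k$ itself as a potential. Two concavity arguments reduce an arbitrary block to one with just two outcomes, one of which decides $f$. The remaining cases become multiplicative inequalities for $V_k$ and $1-V_k$. We prove these from the signs of their power series coefficients.

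**Hiding the important blocks.** For the query lower bounds, we put independent random labels on the tree of prefixes and let $f$ be the conjunction of the labels along a path. Any block may be the one that makes $f$ zero. An untampered block typically moves the process to a part of the tree that the attacker has not explored, so earlier queries soon become useless. Harris's inequality shows that queries answered by $0$ do not help to find surviving blocks. Different choices of label probabilities give all of our query bounds.

### 1.3 Further Related Work and Models

The attacks we analyze are known. Greedy selection among samples and one rejection sampling are from [11]. Rejection sampling with a cutoff is used in [12], which builds on Haitner and Omri [7] and on Ben-Or and Linial [3]. Our contributions are their sharp analysis at small budgets and the matching limits on all competing attacks.

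For the biased random walks of Azar et al. [2], Haslegrave, Sauerwald and Sylvester [9] proved the $\mu^{1-p}$ bound by induction on a tree of trajectories. They also observed that a rare bad outcome makes their one-step inequality tight, which is the conjunction example used here. Georgakopoulos et al. [6] apply a similar induction to walks with two choices, with bounds depending on the degree. Our induction has the same form, but our bounds do not depend on the alphabet size.

Resetting attacks [4,10] are $2$-sampling attacks that must discard the first sample before seeing the second. Etesami, Mahloujifar and Mahmoody [5] prove query lower bounds for restricted algorithms, such as nonadaptive ones, in the different setting where the attacker chooses which blocks to change.

## 2 Preliminaries

All distributions have finite support. An *instance* is a joint distribution $\overline X=(X_1,\dots,X_n)$ together with a function $f\colon\mathrm{Supp}(\overline X)\to\{0,1\}$. Its *mean* is $\mathbb E[f(\overline X)]$. Queries outside the support return $0$.

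A prefix is *valid* if it has positive probability. For a valid prefix $v$, let $\hat f[v]$ be the conditional expectation of $f$ given $v$. An *online sampler* takes a valid prefix and returns one next block from the conditional distribution. A *child* of $v$ is an extension of $v$ by one block, and a string *passes through* $v$ if $v$ is a prefix of it.

**Lemma 1 (Harris [8]).** *For finitely many independent bits, an increasing event $A$ and a decreasing event $B$ satisfy $\Pr[A\cap B]\le\Pr[A]\Pr[B]$.*

We also use two facts about polytopes. A continuous concave function attains its minimum over a polytope at a vertex. Every vertex of the intersection of a simplex with a hyperplane lies on an edge of the simplex.

## 3 Tampering with Limited Resources: Definitions and Main Results

**Definition 1 (Attacks).** The blocks $y_1,\dots,y_n$ are produced in order. Each position is *tamperable* independently with probability $p$, and this is revealed when the position is reached. At a tamperable position, the attack chooses a block that keeps the prefix valid. Otherwise, the block is drawn from its conditional distribution given the current prefix. The *success probability* is $\Pr[f(y_1,\dots,y_n)=1]$, and the *bias* is the success probability minus the mean.

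An attack may be randomized, stateful and computationally unbounded. It has oracle access to $f$ and to an online sampler. Except in Theorem 7, it may also know $\overline X$. We assume that it acts only at tamperable positions, since any other work can be postponed until then. Our bias is half of the bias on the $\pm1$ scale.

**Definition 2 (Sampling attacks).** At each tamperable position, a *$k$-sampling attack* first receives $k$ independent samples of the block, called *candidates*, and must output one of them. It is a *$(k,r)$-attack* if it makes at most $r$ queries at each such position. The queries may be arbitrary and adaptive, and $r=\infty$ means that there is no limit. Define
$$\mathrm{Val}_{k,r}(\mu)=\sup_{(k,r)\text{-attacks}}\ \ \inf_{\text{instances of mean}\,\ge\,\mu}\ \Pr[\text{success}].$$

### 3.1 Main Results

Fix $p,\mu\in(0,1)$. For $x\in[0,1]$, put
$$\psi_k(x)=(1-p)x+p\big(1-(1-x)^k\big),\qquad V_k(x)=\min\{x^{1-p},\psi_k(x)\},$$
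$$w_r(x)=\sum_{j=0}^{r-1}(1-x)^j,\qquad L_r(x)=\int_x^1w_r(t)\,dt=\sum_{j=1}^r\frac{(1-x)^j}{j}.$$

**Theorem 4 (Exact power of $k$ samples).** *For every $k\ge2$, we have $\mathrm{Val}_{k,\infty}(\mu)=V_k(\mu)$. Moreover, for every $\varepsilon>0$, a $k$-sampling attack with running time polynomial in $k$, $1/\varepsilon$ and the input length, given its oracles, guarantees $V_k(\mu)-\varepsilon$.*

Thus $k$ samples match the unrestricted optimum exactly when
$$1+p\sum_{j=1}^{k-1}(1-\mu)^j\ge\mu^{-p}.$$
For $\mu=1/2$, this reads $1-2^{1-k}\ge(2^p-1)/p$. The thresholds in Sect. 1.1 follow from these two inequalities.

**Theorem 5 (Power of $r$ queries per block).** *Let $k>r\ge1$ be integers.*

1. $\mathrm{Val}_{k,1}(\mu)=1-(1-\mu)e^{-p\mu}$.
2. *For every $p$,*
$$\mu\Big(\frac{1+r}{1+r\mu}\Big)^p\le \mathrm{Val}_{k,r}(\mu)\le\mu\, e^{pL_r(\mu)}.$$
3. *If $r\ge2$ and $p\le\frac{r-1}{2r}$, then $\mathrm{Val}_{k,r}(\mu)=\mu\, e^{pL_r(\mu)}$.*

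*All three lower bounds are achieved by rejection sampling with at most $r$ trials.*

Since $L_r(\mu)\le\min\{1+\ln r,\ln(1/\mu)\}$, Part 2 places $\mathrm{Val}_{k,r}(\mu)$ between $2^{-p}$ and $e^p$ times $\mu\min\{r,1/\mu\}^p$.

*Remark 1 (The restriction on $p$).* Part 3 cannot hold for all $p$. As $\mu\to0$, its formula is asymptotic to $\mu e^{p(1+1/2+\dots+1/r)}$. On the other hand, $\mathrm{Val}_{r+1,r}(\mu)\le\psi_{r+1}(\mu)\le\mu(1+pr)$, which is smaller when $p$ is close to $1$.

**Theorem 6 (Total number of queries).** *The following hold for arbitrary attacks.*

1. *Let $n\ge8$, and suppose that an attack makes at most $Q$ expected queries on every function of $n$ uniform bits. Then, for some such function with mean in $[1/4,3/4]$, its bias is at most*
$$\frac{2Q}{(1-p)n}+\frac8n.$$
2. *Fix $\rho\in[1,1/\mu)$ and $\varepsilon>0$. For every large enough $n$, there is an $M$ with the following property. Every attack that always makes at most $\rho p(1-p)n$ queries has success probability at most*
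$$\mu\big(\rho\, e^{1-\rho\mu}\big)^p+\varepsilon$$
*on some function of $n$ uniform blocks from $[M]$ with mean at least $\mu$.*

**Theorem 7 (Sampler calls).** *Let $n\ge8$, and consider instances with $n$ bit blocks followed by $n$ blocks from $[M]$. Suppose that an attack accesses the distribution only through an online sampler, and always makes at most $S$ sampler calls and $T$ queries. Then there is an instance with mean in $[1/4,3/4]$, and an online sampler for it, on which its bias is at most*
$$\frac{2S}{(1-p)n^2}+\frac8n+\frac TM.$$

For polynomial $T$, the last term is at most $1/n$ already with blocks of $O(\log n)$ bits.

*Remark 2 (Tightness).* Let $Q\le pn$. At each tamperable position, run the attack of Theorem 5(1) with probability $Q/(pn)$, and otherwise output an honest sample. This replaces $p$ by $Q/n$ and uses $Q$ expected queries. On a function of mean $\mu$, its bias is at least
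$$(1-\mu)(1-e^{-\mu Q/n})\ge\mu(1-\mu)\frac{Q}{2n}.$$
For $Q=pn$, it makes $O(n)$ sampler calls per tamperable position. The total is $O(pn^2)$ in expectation, and also in the worst case, up to a constant factor in the bias, if the attack stops after $Cpn$ tamperable positions.[^1] Finally, Theorem 5(2) with $r=\lceil1/\mu\rceil$ guarantees $2^{-p}\mu^{1-p}$ using at most $rn$ queries. Together with Theorems 6 and 7, these observations give Theorem 3.

[^1]: Assume $pn\ge1$. By (4) below, position $i$ contributes $p\,\mathbb E[\sigma_i^2]$ to the bias, where $\sigma_i^2$ is the conditional variance of $\hat f$ under an honest block. Stopping loses only the contributions after the stopping time. From any prefix, the remaining sum of $\mathbb E[\sigma_i^2]$ is $O(1)$ when $p\le1/2$: the process $\hat f$ is a submartingale in $[0,1]$ whose conditional squared increments have mean at least $(1-p)\sigma_i^2$. The attack stops with probability at most $1/C$, so the loss is $O(p/C)$.

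## 4 Application to Targeted Poisoning

Theorem 4 determines how much fresh data a generic poisoning attack needs at each position.

**Corollary 1.** *Suppose that a deterministic learner, trained on i.i.d. examples, misclassifies a fixed target with probability $\delta\in(0,1)$. An attacker who selects each tamperable example from $k\ge2$ fresh, correctly labeled examples can raise this probability to $V_k(\delta)-\varepsilon$. The attack is efficient if sampling, training and prediction are. No bound larger than $V_k(\delta)$ holds for all learners and distributions.*

*Proof.* Apply Theorem 4 to the indicator of misclassification. For the converse, both hard instances in Sect. 5.1 have i.i.d. blocks. Encode each block in the features of an example, and take a learner that errs on the target exactly when $f=1$. ∎

As $\delta\to0$, the optimal amplification factor $V_k(\delta)/\delta$ tends to $1+p(k-1)$.

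## 5 The Power of Sampling Attacks

We first record the induction used for every attack.

**Proposition 1.** *Let $V\colon[0,1]\to[0,1]$ be nondecreasing, with $V(0)=0$ and $V(1)=1$. Suppose that, under an attack, every step satisfies*
$$\mathbb E\big[V(\hat f[y_{\le i}])\mid y_{<i}\big]\ge V(\hat f[y_{<i}])-\delta.$$
*Then the success probability is at least $V(\mu)-n\delta$ on instances of mean at least $\mu$.*

*Proof.* Take expectations and sum over $i$. At the end, $V(\hat f[y_{\le n}])=f(y_{\le n})$. ∎

### 5.1 Choosing Among $k$ Samples: Proving Theorem 4

Write $\psi=\psi_k$ and $V=V_k$. Both functions are continuous, increasing and concave, and both fix $0$ and $1$.

**Construction 1 (Greedy selection [11]).** For each candidate, estimate $\hat f$ by averaging $f$ over $N$ random continuations. Output a candidate with the largest estimate.

**Claim 1.** *If $Z,Z_1,\dots,Z_k$ are i.i.d. with finite support in $[0,1]$, then*
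$$(1-p)\,\mathbb E[V(Z)]+p\,\mathbb E\big[\max_jV(Z_j)\big]\ge V(\mathbb E[Z]).\tag{1}$$

We deduce the theorem from this claim, and then prove the claim.

*Proof (of Theorem 4).* Let $Z$ be the value of $\hat f$ after an honest next block. Claim 1 says that greedy selection with exact estimates satisfies Proposition 1 with $\delta=0$.

Each actual estimate has expected absolute error at most $1/(2\sqrt N)$. Hence the value of $\hat f$ at the selected candidate falls short of the best by at most $k/\sqrt N$ in expectation. The function $V$ is $k$-Lipschitz, because it is increasing and concave and $0\le V(x)\le kx$. So Proposition 1 applies with $\delta=k^2/\sqrt N$, and $N=\lceil(k^2n/\varepsilon)^2\rceil$ suffices.

For the upper bound, first take one block that equals $1$ with probability $\mu$, and let $f$ be that block. A $k$-sampling attack succeeds with probability at most $\psi(\mu)$. Next, take the conjunction of $n$ independent bits of mean $\mu^{1/n}$. Any attack succeeds with probability at most $(p+(1-p)\mu^{1/n})^n$, which tends to $\mu^{1-p}$. ∎

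Claim 1 rests on two inequalities. They express that conjunctions and disjunctions cannot produce a function harder to bias than $V$ allows.

**Lemma 2.** *For $a,b\in[0,1]$, we have $V(ab)\le V(a)V(b)$.*

*Proof.* We may assume $a,b\in(0,1)$. For $x\in(0,1)$ we have $x<V(x)\le x^{1-p}$, so $V(x)=x^{1-c(x)}$ for some $c(x)\in(0,p]$. We show that $c(\cdot)$ is nondecreasing.

Fix $c\in(0,p]$ and write $z=1-x$. Then
$$x^{-c}=1+\sum_{j\ge1}\gamma_jz^j,\qquad \gamma_j=\prod_{i=0}^{j-1}\frac{c+i}{1+i}\in(0,p].$$
Since $\psi(x)/x=1+p\sum_{j=1}^{k-1}z^j$, we get
$$\frac{\psi(x)/x-x^{-c}}{z^{k-1}}=\sum_{j=1}^{k-1}(p-\gamma_j)z^{j-k+1}-\sum_{j\ge k}\gamma_jz^{j-k+1}.$$
The right side is nonincreasing in $z$. Therefore, if $\psi(x)\le x^{1-c}$ holds at some $x$, it holds at every smaller $x$.

Now let $x'\le x$. If $c(x)=p$, then $c(x')\le c(x)$ trivially. Otherwise $\psi(x)=x^{1-c(x)}$, so $V(x')\le\psi(x')\le (x')^{1-c(x)}$, and again $c(x')\le c(x)$. It follows that
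$$V(ab)=a^{1-c(ab)}\,b^{1-c(ab)}\le a^{1-c(a)}\,b^{1-c(b)}=V(a)V(b).\qquad∎$$

**Lemma 3.** *Let $W(z)=1-V(1-z)$. For $a,b\in[0,1]$, we have $W(ab)\ge W(a)W(b)$.*

*Proof.* We have
$$W(z)=\max\big\{1-(1-z)^{1-p},\ (1-p)z+pz^k\big\}.$$
Both expressions are power series with nonnegative coefficients summing to $1$. For such a series $G$, Hölder's inequality shows that $s\mapsto\ln G(e^{-s})$ is convex on $[0,\infty)$. So $\ln W(e^{-s})$ is convex as well. It vanishes at $s=0$, and is therefore superadditive. This proves the lemma for $a,b>0$, and the other cases are trivial. ∎

*Proof (of Claim 1).* Let $m=\mathbb E[Z]$. Let $Z$ take the values $x_1>\dots>x_d$, and put $a_0=0$ and $a_j=\Pr[Z\ge x_j]$. The left side of (1) equals
$$\Phi=\sum_{j=1}^d\big(\psi(a_j)-\psi(a_{j-1})\big)V(x_j).$$

*Step 1: varying the values.* Keep the $a_j$ fixed. Let $(x_1,\dots,x_d)$ range over the simplex $1\ge x_1\ge\dots\ge x_d\ge0$, subject to $\sum_j(a_j-a_{j-1})x_j=m$. Since $\Phi$ is concave in these variables, it is minimized on an edge of the simplex. Points on edges have the form $(1,\dots,1,b,\dots,b,0,\dots,0)$. So there are $b\in[0,1]$ and $0\le\alpha\le\beta\le1$ with
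$$\Phi\ge(1-V(b))\,\psi(\alpha)+V(b)\,\psi(\beta),\qquad(1-b)\alpha+b\beta=m.\tag{2}$$

*Step 2: varying the probabilities.* Now keep $b$ fixed. The lower bound in (2) is concave in $(\alpha,\beta)$. Over the segment allowed by the constraints, it is minimized on the boundary of the triangle $0\le\alpha\le\beta\le1$. There are three cases, and each uses $\psi\ge V$.

- If $\alpha=\beta$, the bound is $\psi(m)\ge V(m)$.
- If $\alpha=0$, then $m=b\beta$. By Lemma 2, the bound is $V(b)\psi(\beta)\ge V(b)V(\beta)\ge V(m)$.
- If $\beta=1$, then $1-m=(1-b)(1-\alpha)$. By Lemma 3, the bound is
$$1-(1-V(b))(1-\psi(\alpha))\ge1-W(1-b)W(1-\alpha)\ge1-W(1-m)=V(m).\qquad∎$$

### 5.2 Rejection Sampling: The Attacks of Theorem 5

**Construction 2 (Rejection sampling with $r$ trials [11,12]).** For $j=1,\dots,r$, query $f$ on a random continuation of candidate $j$. Output the first candidate whose query returns $1$. If there is none, output candidate $r+1$.

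For $r=1$ and Boolean $f$, this is the one rejection sampling attack of [11].

Fix a prefix with $\hat f=m$. As before, let $Z$ be the value of $\hat f$ after an honest next block, so that $\mathbb E[Z]=m$. Construction 2 multiplies the probability of a child with $\hat f=x$ by
$$x\,w_r(m)+(1-m)^r=1+w_r(m)(x-m).$$
Hence, for any potential $V$, the expected potential after one step of the attack is
$$\mathbb E\big[(1+p\,w_r(m)(Z-m))\,V(Z)\big].\tag{3}$$
In particular, the expected increase of $\hat f$ itself is
$$p\,w_r(m)\,\mathrm{Var}[Z].\tag{4}$$

**Lemma 4.** *Let $H$ be positive, differentiable and concave on $[0,1]$, with $H(1)=1$ and $H'\le p\,w_rH$. Then Construction 2 guarantees $\mu/H(\mu)$.*

*Proof.* Let $V(x)=x/H(x)$. This function is increasing, because concavity gives $H(x)-xH'(x)\ge H(0)>0$. Thus $\mathbb E[(Z-m)V(Z)]\ge0$. So replacing $p\,w_r(m)$ by $H'(m)/H(m)$ does not increase (3). By concavity,
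$$1+\frac{H'(m)}{H(m)}(Z-m)\ge\frac{H(Z)}{H(m)}.$$
Therefore (3) is at least $\mathbb E[Z]/H(m)=V(m)$, and Proposition 1 applies. ∎

*Proof (of the lower bounds in Theorem 5).* For Part 1, take $V(x)=1-(1-x)e^{-px}$. Since $w_1=1$ and $1+t\le e^t$,
$$\mathbb E\big[(1+p(Z-m))(1-Z)e^{-pZ}\big]\le e^{-pm}\,\mathbb E[1-Z]=1-V(m).$$
So (3) is at least $V(m)$, and Proposition 1 applies.

For Part 2, take $H(x)=\big(\frac{1+rx}{1+r}\big)^p$. The inequality $(1-x)^r\le1/(1+rx)$ gives $w_r(x)\ge r/(1+rx)$. Thus $H'/H\le p\,w_r$, and Lemma 4 applies.

For Part 3, take $H=e^{-pL_r}$. Then $H'=p\,w_rH$ and $H''=p\,(w_r'+p\,w_r^2)H$. So $H$ is concave, as Lemma 4 requires, provided that
$$-w_r'\ge\frac{r-1}{2r}\,w_r^2.$$
To prove this, put $z=1-x$, and let $J$ be the sum of two independent uniform elements of $\{0,\dots,r-1\}$. Then $w_r(x)^2=r^2\,\mathbb E[z^J]$. Also $\Pr[J=i]=(i+1)/r^2$ for $0\le i\le r-2$. Since $z^J$ is nonincreasing in $J$,
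$$-w_r'(x)=\sum_{i=0}^{r-2}(i+1)z^i=\binom r2\mathbb E[z^J\mid J\le r-2]\ge\binom r2\mathbb E[z^J]=\frac{r-1}{2r}\,w_r(x)^2.\qquad∎$$

*Remark 3 (Robustness).* Neither construction uses $p$. In each analysis, a tampered step has at least the expected potential of an honest step, up to the estimation error of Construction 1. So these guarantees remain valid when the tampering probabilities depend on the prefix and are at least $p$. In the terminology of [11], the attacks are robust.

## 6 Limits of Attacks with Few Queries

**Construction 3 (Random conjunction tree).** Fix an alphabet $[M]$ and numbers $0<m_0\le\dots\le m_n=1$, and put $a_i=m_{i-1}/m_i$. For $1\le i\le n$, give every string in $[M]^i$ an independent label, equal to $1$ with probability $a_i$ and to $0$ otherwise. A string is *alive* if all its nonempty prefixes, including itself, have label $1$. For $x\in[M]^n$, let $F(x)=1$ exactly when $x$ is alive. The input distribution is uniform.

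Given that a prefix of length $i$ is alive, any fixed completion of it is alive with probability $m_i$.

We analyze an attack together with the random choice of $F$. The *history* consists of the attack's coins, all tampering coins and samples drawn so far, the answers to its queries, and the labels along the current prefix. The attack need not see these labels.

**Lemma 5.** *Suppose that the current prefix $v$ is alive and has length $i<n$. Let $C$ be a set of children of $v$ such that no query through a member of $C$ has returned $1$. Then, conditioned on the history:*

1. *each member of $C$ has label $1$ with probability at most $a_{i+1}$;*
2. *each $x\in[M]^n$ through a member of $C$ has $F(x)=1$ with probability at most $m_i$.*

*If no query has passed through a member of $C$, the labels in the subtrees rooted in $C$ have their original joint distribution.*

*Proof.* Let $\Lambda$ be the labels in these subtrees, including their roots. Fix all randomness in the history other than the labels. The history is then the intersection of two events. The first depends only on labels outside $\Lambda$. The second says that each earlier query through $C$ meets a zero label in $\Lambda$. By independence, conditioning on the first event does not affect $\Lambda$. The second event is decreasing, and it is vacuous if there was no such query. The events in Parts 1 and 2 are increasing in $\Lambda$, so Lemma 1 applies. ∎

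**Collisions.** A *collision* occurs when an untampered block leads to a child through which an earlier query has passed. For sampling attacks, we also count a collision when this happens to a candidate at the time it is drawn. A collision has probability at most $krn^2/M$ for a $(k,r)$-attack, and at most $nQ/M$ for a general attack with $Q$ queries. Both bounds vanish as $M\to\infty$.

**Fixing the function.** The mean of $F$ is an average of $M$ i.i.d. variables in $[0,1]$, one for each first block. So it has expectation $m_0$ and variance at most $1/(4M)$.

Let $f$ be $F$ or $1-F$. Suppose that its expected mean is $\nu>\mu$, and that an attack succeeds with probability at most $s$ on average over $f$. By Chebyshev's inequality, the mean of $f$ is below $\mu$ with probability at most $\eta=1/(4M(\nu-\mu)^2)$. Hence some fixed $f$ has mean at least $\mu$ and success probability at most $s/(1-\eta)$.

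For Theorems 5 and 6(2), it therefore suffices to bound the average success probability and to disregard collisions. We choose $\nu$ close to $\mu$, then $n$ large, and then $M$ large.

### 6.1 Queries per Block: The Upper Bounds of Theorem 5

*Proof (of the upper bound in Parts 2 and 3).* Take $f=F$ with $m_i=\nu^{1-i/n}$, so that every $a_i$ equals $a=\nu^{1/n}$. Consider an alive prefix of length $i$, and suppose that there is no collision at the next position.

An untampered block has label $0$ with probability $1-a$. At a tamperable position, let $C$ be the set of candidate children. Apply Lemma 5(2) to the queries one at a time. With probability at least $(1-m_i)^r$, no query through $C$ returns $1$. In that event, Lemma 5(1) shows that the selected child has label $0$ with probability at least $1-a$.

So the probability of succeeding without a collision is at most
$$\prod_{i=0}^{n-1}\Big(1-(1-a)\big(1-p+p(1-m_i)^r\big)\Big).$$
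Since $1-a=(m_{i+1}-m_i)/m_{i+1}=O(1/n)$, this product converges to
$$\exp\Big(-\int_\nu^1\frac{1-p+p(1-m)^r}{m}\,dm\Big)=\exp\Big(-\int_\nu^1\Big(\frac1m-p\,w_r(m)\Big)dm\Big)=\nu\, e^{pL_r(\nu)}.\qquad∎$$

*Proof (of the upper bound in Part 1).* Take $f=1-F$ with $m_i=(1-\nu)^{1-i/n}$, and let $a=(1-\nu)^{1/n}$. The attack now wants to meet a zero label. We describe query answers in terms of $F$.

Consider a tamperable position after an alive prefix of length $i$, with no collision. Condition on the history at the time the candidates are drawn. If no query passes through a candidate, the selected label is $0$ with probability $1-a$.

Otherwise, let $c_0$ and $c_1$ be the children selected on answers $0$ and $1$.

- The probability that the answer is $0$ and $c_0$ has label $0$ is at most $1-a$.
- The probability that the answer is $1$ and $c_1$ has label $0$ is at most $m_i(1-a)$. Indeed, this event is impossible if $c_1$ lies on the queried path. If it does not, its label is independent of the answer.

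Averaging over the tampering coin, the next block meets a zero label without a collision with conditional probability at most $(1-a)(1+pm_i)$. So the probability of meeting a zero label before any collision is at most
$$1-\prod_{i=0}^{n-1}\big(1-(1-a)(1+pm_i)\big).$$
As $n\to\infty$, this converges to
$$1-\exp\Big(-\int_{1-\nu}^1\frac{1+pm}{m}\,dm\Big)=1-(1-\nu)e^{-p\nu}.\qquad∎$$

### 6.2 Arbitrary Attacks: Proving Theorem 6

A general attack can follow a successful query through several consecutive tamperable positions. Both proofs below bound the benefit of doing so.

*Proof (of Part 1).* Use Construction 3 with $M=2$ and $m_i=\frac12+\frac i{2n}$. Let $Z_i=m_i$ if $y_{\le i}$ is alive, and let $Z_i=0$ otherwise. Then $Z_0=1/2$, and $Z_n$ is the indicator of success.

Call position $i$ *exposed* if some query made before $y_i$ is fixed passes through $y_{\le i}$. If position $i$ is not exposed, the label of $y_{\le i}$ has its original distribution, so $Z_i-Z_{i-1}$ has conditional mean zero. In every case, $Z_i-Z_{i-1}\le1/(2n)$. Therefore
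$$\mathbb E[Z_n]-\frac12\le\frac1{2n}\,\mathbb E[\text{number of exposed positions}].$$

A query made at position $j$ can expose only consecutive positions starting at $j$. At each later position, with probability $(1-p)/2$, the bit is untampered and differs from the corresponding bit of the query. So, given the history when it is made, a query exposes at most $2/(1-p)$ positions in expectation. The expected mean of $F$ is $1/2$. Hence the bias, averaged over $F$, is at most $Q/((1-p)n)$.

It remains to control the mean of $F$. Let $x,x'$ be independent uniform strings, and let $J$ be the length of their longest common prefix. Then $\mathbb E[J]\le1$. Given $x$ and $x'$, both are alive with probability $(m_0/m_J)\,m_J^2=m_0m_J$. So the mean of $F$ has variance $m_0\,\mathbb E[m_J-m_0]\le1/(4n)$. By Chebyshev's inequality, it lies outside $[1/4,3/4]$ with probability at most $4/n\le1/2$.

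The bias is always at least $-1$. Conditioned on the mean lying in $[1/4,3/4]$, the expected bias is therefore at most $2\big(Q/((1-p)n)+4/n\big)$. Some function with such a mean meets this bound. ∎

*Proof (of Part 2).* Let $\tau=1/\rho$, choose $\nu\in(\mu,\tau)$, and put
$$Q=\rho p(1-p)n,\quad n_2=\lceil\sqrt n\rceil,\quad n_1=n-n_2,\quad\Delta=\frac{\tau-\nu}{n_1},\quad\lambda=\frac{\Delta}{1-p}.$$
Note that $\lambda=\Delta+p\lambda$. Use Construction 3 with $m_i=\nu+i\Delta$ for $i\le n_1$, and with $a_i=\tau^{1/n_2}$ for $i>n_1$.

We first analyze the first $n_1$ positions. Let $q$ be the number of queries made so far, and let $i$ be the length of the current prefix. Let $I=1$ if some query through this prefix has returned $1$, and let $I=0$ otherwise. Define a potential $\Phi$ that becomes $0$ permanently after a collision or a zero label on the current prefix. Until then,
$$\Phi=\begin{cases}e^{-\lambda q}\,(m_i+p\lambda I)&\text{before the tampering coin for position } i+1,\\ e^{-\lambda q}\,(m_i+\lambda I)&\text{while the attack handles position } i+1.\end{cases}$$
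We check that $\Phi$ is a supermartingale, omitting the common factor $e^{-\lambda q}$.

- *Tampering coin.* With probability $p$, the potential becomes $m_i+\lambda I$. Otherwise an honest block is appended. If there is no collision, the new prefix has $I=0$ and is alive with probability $a_{i+1}$. This branch therefore has expected potential at most $a_{i+1}m_{i+1}=m_i$. The total is at most $m_i+p\lambda I$.
- *Query.* If $I=1$, or if the query does not pass through the current prefix, the potential decreases. Otherwise, by Lemma 5(2), $I$ becomes $1$ with probability at most $m_i$. The new expected potential is at most $e^{-\lambda}m_i(1+\lambda)\le m_i$.
- *Choice of a block.* If $I=0$, the chosen child also has $I=0$. By Lemma 5(1), the new expected potential is at most $a_{i+1}m_{i+1}=m_i$. If $I=1$, the new potential is at most $m_{i+1}+p\lambda=m_i+\lambda$.

Initially $\Phi=\nu$, and the number of steps is bounded. If the prefix of length $n_1$ is alive and no collision has occurred, then $\Phi\ge\tau e^{-\lambda Q}$. So this event has probability at most $(\nu/\tau)e^{\lambda Q}$.

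Each of the remaining $n_2$ positions survives without a collision with conditional probability at most $p+(1-p)\tau^{1/n_2}$. The probability of success without a collision is thus at most
$$\frac\nu\tau\,e^{\lambda Q}\big(p+(1-p)\tau^{1/n_2}\big)^{n_2}.$$
As $n\to\infty$, we have $\lambda Q\to p(1-\rho\nu)$, and the last factor tends to $\tau^{1-p}$. The limit of the bound is $\nu(\rho e^{1-\rho\nu})^p$, as required. ∎

### 6.3 Sampler Calls: Proving Theorem 7

*Proof.* We arrange that each useful query costs $n$ sampler calls. Let $g\colon\{0,1\}^n\to\{0,1\}$, and choose independent uniform tags $h(u,j)\in[M]$ for $u\in\{0,1\}^n$ and $j\in[n]$. The distribution consists of $n$ uniform bits $u$, followed by the blocks $h(u,1),\dots,h(u,n)$. On the support, $f$ equals $g(u)$. On any prefix of length $n+j-1$ that starts with $u$, the sampler returns $h(u,j)$. The instance has the same mean as $g$, and its outcome is fixed after the first $n$ blocks.

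Given an attack $A$ on these instances, define an attack $A'$ on $g$. It chooses $h$ itself and simulates $A$ and the sampler for the first $n$ positions. Suppose that $A$ queries $(u,t)$. If the sampler has already returned all $n$ tags of $u$, and they agree with $t$, then $A'$ answers $g(u)$. Otherwise it answers $0$. It queries $g$ at most once for each $u$, so it makes at most $S/n$ queries.

The simulation differs from a real execution only if a query correctly guesses a tag that the sampler has not yet returned. In the simulation, such a tag is uniform and independent of the view of $A$. So this happens with probability at most $T/M$.

Apply Theorem 6(1) to $A'$ to obtain $g$. For this $g$, the bias of $A$, averaged over $h$, is at most $2S/((1-p)n^2)+8/n+T/M$. Some fixed $h$ meets this bound. ∎

## 7 Open Questions

**More queries than candidates.** We do not know $\mathrm{Val}_{k,r}$ for $2\le k\le r<\infty$. In particular, our implementation of greedy selection uses a number of queries per block that grows with $n$. Does $\mathrm{Val}_{k,r}(\mu)$ tend to $V_k(\mu)$ as $r\to\infty$?

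**Large tampering probabilities.** For $r\ge2$ and $p>(r-1)/(2r)$, Theorem 5 determines the optimum only within a constant factor. Remark 1 shows that the formula of Part 3 eventually fails. Is rejection sampling still optimal in this range?

**Sampler calls for product distributions.** Theorem 7 uses dependence between blocks. With i.i.d. blocks, an attacker can reuse its samples across queries. How many fresh samples does bias $\Omega(p)$ require in that case?
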